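# Label Feedback under Margin Conditions with Ties: A No-Gain Theorem for Every Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification with $\alpha$-Hölder regression functions under the Audibert–Tsybakov margin condition with exponent $\beta$, which lets labels tie. Kpotufe, Yuan and Zhao showed that active and passive learning then share a minimax rate, in the worst case over near-uniform marginals. We prove a no-gain theorem for each individual marginal on $[0,1]^d$, with no regularity assumption. For $\alpha\le1$ and $\alpha\beta\le1$, a learner that fixes all its queries in advance matches the best active learner, up to a constant factor and a parametric remainder. The constants do not depend on the marginal. For an almost everywhere positive density $p$, with $\alpha\beta\le 1$ and $\alpha\beta<d$, active learning saves a factor of order $1/\operatorname{ess\,inf}p$ in labels, so strong density is necessary as well as sufficient for the absence of gains. We also describe the label complexity of general marginals by covering numbers, up to logarithms.

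## 1 INTRODUCTION

What an active learner can save depends on how the margin condition treats ties. For two labels with conditional probabilities $\eta_1,\eta_2$, the condition comes in two forms:
$$\text{(i)}\ \ P_X(|\eta_1-\eta_2|\le\tau)\lesssim\tau^\beta,\qquad \text{(ii)}\ \ P_X(0<|\eta_1-\eta_2|\le\tau)\lesssim\tau^\beta .$$
If $\eta$ is $\alpha$-Hölder and $P_X$ satisfies a strong density condition, the passive rate is $n^{-\kappa}$ (Audibert and Tsybakov, 2007), where
$$\kappa\doteq\frac{\alpha(\beta+1)}{2\alpha+d}.$$
Under (i), active learners do polynomially better (Minsker, 2012; Locatelli et al., 2017). Under (ii), Kpotufe, Yuan and Zhao (2022, Theorem 1) proved an active lower bound of order $n^{-\kappa}$ for $\alpha\le1$ and $\alpha\beta\le d$. Yuan, Zhao and Kpotufe (2024) extended it to many classes, only some of which need to tie.

These are worst-case statements over a class of marginals. The hard marginal of Kpotufe et al. changes with $n$ and lives on about $n^{d/(2\alpha+d)}$ disconnected cubes. Their theorem therefore does not decide whether active learning helps under a given marginal, even the uniform one.

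We answer this question marginal by marginal. An active learner has two abilities: it chooses where to query, and it reacts to the labels it receives. We call a learner with only the first ability a *batch* learner. Under (ii) we show the following.

- **Feedback gives no gain, whatever the marginal.** For $\alpha\le1$ and $\alpha\beta\le1$, one deterministic functional governs the active and the batch minimax risks, with no logarithmic loss (Theorem 1). The marginal may be singular, atomic or non-doubling.
- **Strong density is the exact condition for no gain over passive learning**, among positive densities. For any $\alpha>0$ with $\alpha\beta\le1$ and $\alpha\beta<d$, every fixed marginal with an absolutely continuous part has active rate exactly $n^{-\kappa}$. If the density is positive, passive learning attains this rate if and only if strong density holds (Theorem 2).
- **The range $\alpha\beta\le1$ cannot be enlarged in Theorem 2.** For the uniform marginal, the lower bound $n^{-\kappa}$ is false whenever $\alpha\beta>1$ (Proposition 1).
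- **Covering numbers give the label complexity of general marginals**, up to logarithms and for every smoothness (Theorem 3).

We take from Kpotufe et al. the idea of hiding sparse random bumps among ties. Bounding adaptive designs coordinate by coordinate under a sparse prior is due to Arias-Castro, Candès and Davenport (2013); see also Castro (2014). Castro, Willett and Nowak (2005) proved a no-gain result for Hölder regression. For passive classification, marginal-dependent bounds and the effect of low density were studied by Chaudhuri and Dasgupta (2014) and by Gadat, Klein and Marteau (2016). The new part of our analysis is a hard prior for an arbitrary measure, which must mix overlapping bumps of many sizes and still obey the margin condition.

**Paper Outline.** Section 2 fixes the setting, Section 3 states the results, and Section 4 proves them.

## 2 PROBLEM SETTING

Let $(X,Y)\in[0,1]^d\times[L]$ with $L\ge2$. Write $\mu$ for the law of $X$, and $\eta_y(x)\doteq\mathbb P(Y=y\mid X=x)$. Balls $B(x,\rho)$ are closed and Euclidean. A *cell* is a member of the dyadic partition of the cube with side $r=2^{-k}$, for some *level* $k\ge0$.

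**Definition 1.** Let $\alpha,\lambda>0$ and $\ell\doteq\lceil\alpha\rceil-1$. A function is **$(\lambda,\alpha)$-Hölder** if it is $C^\ell$ and each of its partial derivatives $D$ of order $\ell$ satisfies $|D(x)-D(x')|\le\lambda\|x-x'\|_\infty^{\alpha-\ell}$.

**Definition 2.** The marginal $\mu$ has **strong density** with constant $c_d>0$ if every cell of side $r$ has mass either $0$ or at least $c_dr^d$.

### 2.1 Active Learning

A learner knows $\mu$ and may randomize. It queries $n$ points of $\operatorname{supp}\mu$, receives for each a fresh label drawn from $\eta$, and returns a classifier $\hat h_n$.

An **active** learner may use earlier labels to choose the next query. A **batch** learner chooses all queries before seeing any label. A **passive** learner has queries drawn i.i.d. from $\mu$. A **design** is a probability measure on $\operatorname{supp}\mu$.

The **gap** of label $y$ is $\Delta_y\doteq\max_{y'}\eta_{y'}-\eta_y$, and the excess risk is $\mathcal E(h)\doteq\int\Delta_{h(x)}(x)\,d\mu(x)$.

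### 2.2 Margin Assumption

Let $\mathcal M(x)$ be the smallest positive gap at $x$, or $\infty$ if all gaps vanish. Fix $\beta>0$.

**Definition 3.** The class $\mathcal P(\mu;\Gamma)$ consists of the distributions with marginal $\mu$ for which every $\eta_y$ is $(\lambda,\alpha)$-Hölder and $\mu(\mathcal M\le\tau)\le\Gamma\tau^\beta$ for all $\tau>0$.

For $L=2$ this is condition (ii). We write
$$R^{\rm act}_n(\mu;\Gamma)\le R^{\rm bat}_n(\mu;\Gamma)\le R^{\rm pas}_n(\mu;\Gamma)$$
for $\inf_{\hat h}\sup_{\mathcal P(\mu;\Gamma)}\mathbb E\,\mathcal E(\hat h_n)$ over the three kinds of learner. We fix $C_\beta>0$, with $C_\beta\ge2^\beta$ if $L\ge3$, and omit $\Gamma$ when $\Gamma=C_\beta$.

The constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on $\Xi\doteq(d,L,\alpha,\lambda,\beta,C_\beta)$. **They never depend on $\mu$ or $n$.**

If $\Delta\ge0$ satisfies $\mu(0<\Delta\le\tau)\le C_\beta\tau^\beta$ for all $\tau$, as every gap does, then splitting according to the dyadic size of $\Delta/s$ gives
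$$\int\Delta\,e^{-c\Delta/s}\,d\mu\lesssim s^{\beta+1}\qquad(s>0).\tag{1}$$

## 3 OVERVIEW OF RESULTS

### 3.1 No Gain from Feedback under Any Marginal

Let $\alpha\le1$. Let $\mathcal F$ be the set of $(2\lambda,\alpha)$-Hölder functions $\Delta:[0,1]^d\to[0,1]$ with $\mu(0<\Delta\le\tau)\le C_\beta\tau^\beta$ for all $\tau$. It contains every gap. Put
$$\varrho(t)\doteq\Big(\frac{t}{16\lambda}\Big)^{1/\alpha},\qquad B_\Delta(x)\doteq B\big(x,\varrho(\Delta(x))\big).$$
On $B_\Delta(x)$, the function $\Delta$ stays within $\Delta(x)/8$ of $\Delta(x)$. For a design $\nu$, define
$$\Phi_n(\nu)\doteq\sup_{\Delta\in\mathcal F}\int\Delta(x)\exp\Big(-\frac{n\,\Delta(x)^2\,\nu(B_\Delta(x))}{256}\Big)\,d\mu(x).$$
This measures how much gap can be placed where $n$ draws from $\nu$ are too few to detect it.

**Theorem 1.** *Let $\alpha\le1$ and $\alpha\beta\le1$. There is $K_0=K_0(\Xi)$ such that, for every probability measure $\mu$ on $[0,1]^d$ and every $n\ge1$,*
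$$R^{\rm act}_n(\mu)\le R^{\rm bat}_n(\mu)\lesssim\inf_\nu\Phi_n(\nu)\lesssim\min\Big\{R^{\rm act}_n(\mu)+n^{-\frac{\beta+1}{\beta+2}},\ \ R^{\rm act}_n(\mu;K_0C_\beta)\Big\}.$$
*Likewise,*
$$R^{\rm pas}_n(\mu)\lesssim\Phi_n(\mu)\lesssim\min\Big\{R^{\rm pas}_n(\mu)+n^{-\frac{\beta+1}{\beta+2}},\ \ R^{\rm pas}_n(\mu;K_0C_\beta)\Big\}.$$

Thus $R_n^{\rm act}(\mu)\asymp R_n^{\rm bat}(\mu)\asymp\inf_\nu\Phi_n(\nu)$ whenever the batch risk exceeds a large multiple of the parametric rate $n^{-(\beta+1)/(\beta+2)}$. That rate is $o(n^{-\kappa})$ when $\alpha\beta<d$. The second term of the minimum has no remainder, at the price of a larger margin constant, so it also covers marginals with exponentially small risk. In either form, the advantage of active over passive learning consists in replacing $\mu$ by a better sampling distribution.

The lower bound faces three obstacles. First, a bump must descend to zero inside the support, where it creates small margins; we make it descend along a sphere with little mass nearby. Second, many scales can contribute equally to the risk, so the prior superposes them and gives coarse bumps priority over fine ones. Third, the learner's query distribution depends on the prior, while the best prior depends on the query distribution; a minimax theorem breaks this circle.

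### 3.2 A Batch Procedure

The upper bounds in Theorem 1 come from the following rule. It applies label elimination, as in Kpotufe et al. (2022), to a sample drawn without feedback.

**Algorithm 1** (input: $n,\alpha,\lambda$ and a design $\nu$).

1. Query $n$ i.i.d. points from $\nu$.
2. Given $x$, for each $k\ge0$ put $t_k=2^{-k}$. Let $\hat\eta^k$ be the vector of label frequencies in $B(x,\varrho(t_k))$, or zero if this ball contains no query.
3. Say that $y$ *fails at step $k$* if $\max_{y'}\hat\eta^k_{y'}-\hat\eta^k_y>t_k/4$.
4. Predict the label whose first failure comes last. Never failing counts as step $\infty$, and ties go to the smallest label.

### 3.3 Explicit Rates

In this subsection $\alpha>0$ is arbitrary.

#### 3.3.1 Marginals with a Density

**Theorem 2.** *Let $\alpha\beta\le1$ and $\alpha\beta<d$. Let $p$ be the density of the absolutely continuous part of $\mu$, and assume $v\doteq\operatorname{Leb}(p>0)>0$. Let $p_*$ be the essential infimum of $p$ on $\{p>0\}$. Then*
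$$v^\kappa\lesssim\liminf_n n^\kappa R^{\rm act}_n(\mu)\le\limsup_n n^\kappa R^{\rm bat}_n(\mu)\lesssim1,\qquad\liminf_n n^\kappa R^{\rm pas}_n(\mu)\gtrsim p_*^{-\kappa},$$
*where $0^{-\kappa}=\infty$. If $v=1$, then also $\limsup_n n^\kappa R^{\rm pas}_n(\mu)\lesssim p_*^{-\kappa}$.*

When $v=1$, the number $p_*$ is the best constant $c_d$ in Definition 2, by Lebesgue differentiation. If $p_*>0$, then $n$ active labels are asymptotically worth of order $n/p_*$ passive ones. If strong density fails, then $R_n^{\rm pas}/R_n^{\rm act}\to\infty$.

The condition $\alpha\beta<d$ removes only the corner $\alpha\beta=d=1$. The condition $\alpha\beta\le1$ is needed.

**Proposition 1.** *Let $L=2$ and $\alpha\beta>1$, and let $\mu$ be uniform on $[0,1]^d$. Then $R^{\rm act}_n(\mu)\lesssim n^{-\kappa-\gamma}$ for some $\gamma>0$.*

#### 3.3.2 General Marginals

Let $N(r,\delta)$ be the least number of cells of side $r$ with total $\mu$-mass at least $1-\delta$. Define
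$$Q(\varepsilon)\doteq\max\big\{r^{-2\alpha}N(r,\varepsilon r^{-\alpha}):\ r\text{ dyadic},\ \varepsilon\le r^{\alpha(\beta+1)}\le1\big\}.$$

**Theorem 3.** *Let $\alpha,\beta>0$ and let $\mu$ be arbitrary. Let $\varepsilon\le\varepsilon_0(\Xi)$ and $\Lambda\doteq\log(1/\varepsilon)$.*

*(a) If $n\ge CQ(\varepsilon)\Lambda$, then $R^{\rm bat}_n(\mu')\lesssim\varepsilon\Lambda$ for every marginal $\mu'\le2\mu$.*

*(b) If $n\le Q(\varepsilon)$ and $Q(\varepsilon)\ge\varepsilon^{-\frac{\beta+2}{\beta+1}}\Lambda^{\alpha\beta+1}$, then $R^{\rm act}_n(\mu')\gtrsim\varepsilon\Lambda^{-\alpha(\beta+1)}$. Here $\mu'=\mu$ if $\alpha\beta\le1$. Otherwise $\mu'=\mu(\cdot\mid S)$ for some set $S$, depending on $\varepsilon$, with $\mu(S)\ge1/2$.*

For example, suppose balls of radius $r$ centered in the support have mass of order $r^D$, with $D>\alpha\beta$. Then $Q(\varepsilon)$ has order $\varepsilon^{-(2\alpha+D)/(\alpha(\beta+1))}$.

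## 4 ANALYSIS

### 4.1 Proof of the Lower Bounds

#### 4.1.1 Construction of Joint Distributions

For $f:[0,1]^d\to[-\frac12,\frac12]$, let $P_f$ have marginal $\mu$ and $\eta=(\frac{1+f}2,\frac{1-f}2,0,\dots,0)$. At most two labels are Bayes optimal at any point. Define
$$\operatorname{cost}(f)\doteq\sup_{\tau>0}\tau^{-\beta}\mu(0<|f|\le\tau).$$
The margin of $P_f$ equals $|f|$ where $f\ne0$. Elsewhere it equals $\infty$ if $L=2$, and $1/2$ if $L\ge3$. So for $\Gamma\ge C_\beta$ we have $P_f\in\mathcal P(\mu;\Gamma)$ whenever $f$ is $(2\lambda,\alpha)$-Hölder and $\operatorname{cost}(f)\le\Gamma$.

For a cell $\mathcal C$ with center $x_{\mathcal C}$ and side $r$, write $mB_{\mathcal C}\doteq B(x_{\mathcal C},m\sqrt d\,r)$. The balls $9B_{\mathcal C}$ of one level have bounded overlap.

A **bump system** is a finite set $\mathcal G$ of cells, each with a $(\lambda,\alpha)$-Hölder function $g_{\mathcal C}:\mathbb R^d\to[0,H_{\mathcal C}]$ that vanishes outside $3B_{\mathcal C}$. The height $H_{\mathcal C}\le1/2$ must be a nondecreasing function of the side of $\mathcal C$.

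Order $\mathcal G$ from coarse to fine, and arbitrarily within a level. Given probabilities $q_{\mathcal C}$, draw independent $\omega_{\mathcal C}\in\{0,\pm1\}$, each sign having probability $q_{\mathcal C}/2$. Call $\mathcal C$ *free* if $\omega_{\mathcal C'}=0$ for every earlier $\mathcal C'$ with $3B_{\mathcal C'}\cap3B_{\mathcal C}\ne\emptyset$. Set
$$f_\omega\doteq\sum_{\mathcal C\text{ free}}\omega_{\mathcal C}\,g_{\mathcal C}.$$
The nonzero terms are supported in disjoint closed balls. At most two of them matter at any pair of points, so $f_\omega$ is $(2\lambda,\alpha)$-Hölder. Disjointness also gives $|f_\omega|\le1/2$ and
$$\operatorname{cost}(f_\omega)\le\sum_{\mathcal C}|\omega_{\mathcal C}|\operatorname{cost}(g_{\mathcal C}).$$

When $\alpha\beta\le1$, Lemma 1 below, with $\rho=w=\sqrt d\,r$, gives every cell a **standard bump** satisfying
$$H_{\mathcal C}=c_1r^\alpha,\qquad g_{\mathcal C}=H_{\mathcal C}\text{ on }\mathcal C,\qquad\operatorname{cost}(g_{\mathcal C})\le16H_{\mathcal C}^{-\beta}\mu(3B_{\mathcal C}).\tag{2}$$
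Here $c_1\doteq\min\{c_0,\frac12,\frac\lambda{16}\}$, and $c_0$ is the constant of that lemma.

#### 4.1.2 Establishing the Lower Bounds

**Proposition 2.** *Let $\Gamma\ge C_\beta$. Suppose a bump system and numbers $q_{\mathcal C}\ge0$ satisfy*
$$\sum_{\mathcal C}q_{\mathcal C}\mathbf 1_{9B_{\mathcal C}}\le\frac14\ \text{ on }[0,1]^d,\qquad\max_{\mathcal C}\operatorname{cost}(g_{\mathcal C})\le\frac\Gamma2,\qquad\sum_{\mathcal C}q_{\mathcal C}\operatorname{cost}(g_{\mathcal C})\le\frac\Gamma8.\tag{3}$$
*Then for every active learner there is a design $\nu$, equal to $\mu$ if the learner is passive, such that*
$$\sup_{\mathcal P(\mu;\Gamma)}\mathbb E\,\mathcal E(\hat h_n)\ge\frac1{16}\sum_{\mathcal C}q_{\mathcal C}\,e^{-48nH_{\mathcal C}^2\nu(9B_{\mathcal C})}\int g_{\mathcal C}\,d\mu .$$

*Proof.* Let $n\nu(A)$ be the expected number of queries in $A$ when $\omega$ is drawn as above and the learner runs on $P_{f_\omega}$. Let $N_{\mathcal C}$ count the queries in $9B_{\mathcal C}$.

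Let $G_{\mathcal C}$ be the event that $\mathcal C$ is free and $\sum_{\mathcal C'\ne\mathcal C}|\omega_{\mathcal C'}|\operatorname{cost}(g_{\mathcal C'})\le\Gamma/2$. This event does not involve $\omega_{\mathcal C}$, and on it $P_{f_\omega}\in\mathcal P(\mu;\Gamma)$. An earlier cell $\mathcal C'$ whose ball $3B_{\mathcal C'}$ meets $3B_{\mathcal C}$ has $x_{\mathcal C}\in9B_{\mathcal C'}$. So (3), a union bound and Markov's inequality give $\mathbb P(G_{\mathcal C})\ge1/2$.

Fix the other coordinates so that $G_{\mathcal C}$ holds. Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the laws of the whole run for the three values of $\omega_{\mathcal C}$. Changing $\omega_{\mathcal C}$ from $0$ to $\pm1$ adds $\pm g_{\mathcal C}$ and deletes the later bumps whose balls meet $3B_{\mathcal C}$. Nothing else changes, because freeness is defined through $\omega$ itself. Hence $f_\omega$ changes only in $9B_{\mathcal C}$, and by at most $2H_{\mathcal C}$.

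For $|u|,|u'|\le1/2$, the divergence between Bernoulli laws with means $\frac{1+u}2$ and $\frac{1+u'}2$ is at most $\frac43(u-u')^2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le6H_{\mathcal C}^2\,\mathbb E_0N_{\mathcal C}.$$
If an event $E$ has $\mathbb P_0(E)\ge1/2$, data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\ge\frac12\log\frac1{\mathbb P_\pm(E)}-\log2$. For each $x$, one of the events $\{\hat h_n(x)\ne1\}$ and $\{\hat h_n(x)=1\}$ qualifies. Therefore
$$\mathbb P_+(\hat h_n(x)\ne1)+\mathbb P_-(\hat h_n(x)=1)\ge\tfrac14e^{-12H_{\mathcal C}^2\mathbb E_0N_{\mathcal C}}.$$
For $x\in3B_{\mathcal C}$, either mistake incurs a gap of at least $g_{\mathcal C}(x)$. The bumps present in $f_\omega$ are disjoint, so these losses add:
$$\sup_{\mathcal P(\mu;\Gamma)}\mathbb E\,\mathcal E(\hat h_n)\ge\mathbb E\big[\mathcal E(\hat h_n)\mathbf 1\{P_{f_\omega}\in\mathcal P(\mu;\Gamma)\}\big]\ge\sum_{\mathcal C}\frac{q_{\mathcal C}}8\,\mathbb E\big[\mathbf 1_{G_{\mathcal C}}e^{-12H_{\mathcal C}^2\mathbb E_0N_{\mathcal C}}\big]\int g_{\mathcal C}\,d\mu .$$
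Since $\mathbb P(G_{\mathcal C},\,\omega_{\mathcal C}=0)\ge1/4$, we have $\mathbb E[N_{\mathcal C}\mid G_{\mathcal C},\,\omega_{\mathcal C}=0]\le4n\nu(9B_{\mathcal C})$. Jensen's inequality conditional on $G_{\mathcal C}$ completes the proof. ∎

For Theorem 1, put
$$A\doteq\max\{1,16\lambda(28\sqrt d)^\alpha\}/c_1,\qquad K\doteq32A^\beta,$$
and let $b$ be either $2^\beta C_\beta$ or $C_\beta/K$. Given $\Delta\in\mathcal F$, call $x$ *light* if $\Delta(x)>0$ and $\mu(B_\Delta(x))\le b\Delta(x)^\beta$. Define
$$\Phi^b_n(\nu)\doteq\sup_{\Delta\in\mathcal F}\int_{\{x\text{ light}\}}\Delta(x)\,e^{-n\Delta(x)^2\nu(B_\Delta(x))/512}\,d\mu(x).$$

Use standard bumps and $\Gamma=Kb$. Let $\mathcal Q$ be the set of finitely supported $q\ge0$ that satisfy (3), with $\mathcal G$ the support of $q$. This set is convex. Put
$$U(q,\nu)\doteq\sum_{\mathcal C}q_{\mathcal C}H_{\mathcal C}\,\mu(\mathcal C)\,e^{-48nH_{\mathcal C}^2\nu(9B_{\mathcal C})}.$$

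**Proposition 3.** *Let $\alpha\le1$ and $\alpha\beta\le1$. For every design $\nu$, $\ \sup_{q\in\mathcal Q}U(q,\nu)\gtrsim\Phi_n^b(\nu)$.*

*Proof.* Fix $\Delta\in\mathcal F$.

*Step 1: cells matched to $\Delta$.* For a light point $x$, let $\mathcal C(x)$ be the largest cell containing $x$ whose side $r$ satisfies $14\sqrt d\,r\le\varrho(\Delta(x))$. Then
$$256H_{\mathcal C(x)}\le\Delta(x)\le AH_{\mathcal C(x)}.\tag{4}$$
The left inequality uses $c_1\le\lambda/16$. The right one uses maximality if $r<1$, and $\Delta\le1$ if $r=1$.

A *neighbor* of $\mathcal C$ is a cell of the same level that meets $3B_{\mathcal C}$. Every neighbor $\mathcal C'$ of $\mathcal C(x)$ satisfies
$$9B_{\mathcal C'}\subset13B_{\mathcal C(x)}\subset B_\Delta(x).\tag{5}$$
Let $W$ be the set of all cells $\mathcal C(x)$, and $W^+\supset W$ the set of their neighbors. A subscript $k$ restricts these sets to level $k$, and $H_k$ is the height at that level.

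By (2), (4), (5) and lightness, each $\mathcal C'\in W^+$ has $\operatorname{cost}(g_{\mathcal C'})\le16bA^\beta=\Gamma/2$. Moreover $H_{\mathcal C'}\le\Delta\le2AH_{\mathcal C'}$ on $9B_{\mathcal C'}\cap[0,1]^d$. A point therefore lies in such balls for only boundedly many levels. Together with the margin condition on $\Delta$, this gives
$$\sum_{\mathcal C\in W^+}\mathbf 1_{9B_{\mathcal C}}\lesssim1\ \text{ on }[0,1]^d,\qquad\sum_{\mathcal C\in W_k^+}\mu(3B_{\mathcal C})\lesssim\mu(0<\Delta\le2AH_k)\lesssim H_k^\beta.\tag{6}$$

For $\mathcal C\in W$ put $e_{\mathcal C}\doteq\exp(-48nH_{\mathcal C}^2\nu(13B_{\mathcal C}))$, and define
$$T\doteq\sum_{\mathcal C\in W}H_{\mathcal C}\,\mu(\mathcal C)\,e_{\mathcal C}^2,\qquad m_k\doteq\sum_{\mathcal C\in W_k}\mu(3B_{\mathcal C})\,e_{\mathcal C}.$$
By (6), level $k$ contributes $\lesssim H_k^{\beta+1}$ to $T$, so $T<\infty$. By (4), (5) and $256^2/512\ge96$, the integral in the definition of $\Phi_n^b(\nu)$ is at most $AT$. It remains to find $q\in\mathcal Q$ with $U(q,\nu)\gtrsim T$, and we may assume $T>0$.

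*Step 2: some level has $H_km_k\ge T$.* Take $q=c\,\mathbf 1_{W_k^+}$. By (2) and (6), $q\in\mathcal Q$ for small $c$. The neighbors of $\mathcal C\in W_k$ cover $3B_{\mathcal C}\cap[0,1]^d$, and by (5) their exponential factors in $U$ are at least $e_{\mathcal C}$. Each cell is a neighbor of boundedly many cells. Hence $U(q,\nu)\gtrsim H_km_k\ge T$.

*Step 3: every level has $H_km_k<T$.* For small $c'$, the levels with $H_k^{\beta+1}<c'T$ contribute at most $T/2$ to $T$, by a geometric sum. On the finitely many other levels, set $q_{\mathcal C}=c\,e_{\mathcal C}$ for $\mathcal C\in W$. Then $U(q,\nu)\ge cT/2$. Summing over these levels,
$$\sum_{\mathcal C}q_{\mathcal C}\operatorname{cost}(g_{\mathcal C})\le16c\sum_km_kH_k^{-\beta}\le16cT\sum_kH_k^{-\beta-1}\lesssim c/c'.$$
With (6), this shows that $q\in\mathcal Q$ for small $c$. ∎

**Lower bounds in Theorem 1.** We use the following form of the minimax theorem of Fan (1953). Suppose $q$ ranges over a convex set and $\nu$ over a compact convex Hausdorff set. If $U$ is concave in $q$, and convex and lower semicontinuous in $\nu$, then $\sup_q\min_\nu U=\min_\nu\sup_qU$.

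Designs form a weakly compact convex set. Our $U$ is linear in $q$ and convex in $\nu$. It is lower semicontinuous in $\nu$ because the mass of a closed ball is upper semicontinuous. Propositions 2 and 3 therefore give
$$16R^{\rm act}_n(\mu;Kb)\ge\sup_q\min_\nu U=\min_\nu\sup_qU\gtrsim\inf_\nu\Phi_n^b(\nu).$$
For passive learners they give $R_n^{\rm pas}(\mu;Kb)\gtrsim\Phi_n^b(\mu)$ directly.

First take $b=2^\beta C_\beta$. If $\Delta(x)>0$, then $0<\Delta\le2\Delta(x)$ on $B_\Delta(x)\cap[0,1]^d$, so $x$ is light. Hence $\Phi_n\le\Phi_n^b$. This proves the bounds with $K_0=2^\beta K$.

Next take $b=C_\beta/K$. Splitting into light and other points gives
$$\Phi_n\Big(\frac{\nu+\mu}2\Big)\le\Phi_n^b(\nu)+\sup_{\Delta\in\mathcal F}\int\Delta\,e^{-nb\Delta^{\beta+2}/512}\,d\mu\le\Phi_n^b(\nu)+Cn^{-\frac{\beta+1}{\beta+2}}.$$
The last step is (1) with $s=n^{-1/(\beta+2)}$, using $z^{\beta+2}\ge z-1$ for $z\ge0$. Taking the infimum over $\nu$, or taking $\nu=\mu$, proves the remaining bounds. ∎

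The other two lower bounds use a single level. If weights $v_{\mathcal C}\in[0,u]$ on the cells of one level have sum $V>0$, then Jensen's inequality and bounded overlap give
$$\sum_{\mathcal C}v_{\mathcal C}\,e^{-48nH^2\nu(9B_{\mathcal C})}\ge Ve^{-CnH^2u/V}.\tag{7}$$

**Lower bounds in Theorem 2.** Choose $0<a<a'$ such that $G\doteq\{a\le p\le a'\}$ has volume $v_G>0$. Call a cell of side $r$ *regular* if
$$\tfrac12ar^d\le\mu(\mathcal C)\le2a'r^d,\qquad\mu(9B_{\mathcal C})\le2\,\frac{\operatorname{Leb}(9B_{\mathcal C})}{r^d}\,\mu(\mathcal C).$$
By the differentiation theorem for measures, almost every $x\in G$ lies in a regular cell for all small $r$. So for small $r$ there are $N\ge v_Gr^{-d}/2$ regular cells.

Give them standard bumps, of height $H=c_1r^\alpha$, and put $q_{\mathcal C}=cH^\beta/(N\mu(\mathcal C))$. As $r\to0$,
$$\operatorname{cost}(g_{\mathcal C})\lesssim\mu(\mathcal C)H^{-\beta}\lesssim a'r^{d-\alpha\beta}\to0,\qquad q_{\mathcal C}\le\frac{4cH^\beta}{av_G}\to0.$$
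Also $\sum q_{\mathcal C}\operatorname{cost}(g_{\mathcal C})\lesssim c$. Thus (3) holds with $\Gamma=C_\beta$ for a small $c=c(\Xi)$ and all small $r$. Proposition 2 bounds the risk below by a constant times
$$H^{\beta+1}\,\frac1N\sum_{\mathcal C\text{ regular}}e^{-48nH^2\nu(9B_{\mathcal C})}.$$

For an active learner, take $r\asymp(v_G/n)^{1/(2\alpha+d)}$. By (7), the risk is $\gtrsim(v_G/n)^\kappa$ for large $n$. Now let $a\to0$ and $a'\to\infty$.

For a passive learner, $\nu(9B_{\mathcal C})=\mu(9B_{\mathcal C})\lesssim a'r^d$. Taking $r\asymp(a'n)^{-1/(2\alpha+d)}$ gives risk $\gtrsim(a'n)^{-\kappa}$ for large $n$. Every $a'>p_*$ is allowed once $a$ is small enough. ∎

**Lower bound in Theorem 3.** Let $r$ attain $Q(\varepsilon)$. Put $t=r^\alpha$, $\delta=\varepsilon/t$, $N=N(r,\delta)$ and $u=\delta/N$. Since $t^{\beta+1}\ge\varepsilon$, the hypotheses give
$$\delta\le t^\beta,\qquad nt^2\le N,\qquad N\ge t^{-\beta}\Lambda^{\alpha\beta+1}.$$
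Over the cells of side $r$ we have $\sum\min\{\mu(\mathcal C),u\}\ge\delta$. Indeed, either at least $N$ cells have mass at least $u$, or the cells of smaller mass carry more than $\delta$ in total.

Discard the cells of mass below $\delta r^d/4$. This lowers the sum by at most $\delta/4$. Put
$$J=\Big\lceil\log_2\frac8{\delta r^d}\Big\rceil\lesssim\Lambda,\qquad w=\frac{\sqrt d\,r}J,\qquad H=c_1\Big(\frac rJ\Big)^\alpha.$$
Each remaining cell has a radius $\rho_{\mathcal C}=\sqrt d\,r+2iw$, with $0\le i<J$, such that
$$\mu(B(x_{\mathcal C},\rho_{\mathcal C}+2w))\le2m_{\mathcal C},\qquad\text{where } m_{\mathcal C}\doteq\mu(B(x_{\mathcal C},\rho_{\mathcal C}))\ge\mu(\mathcal C).$$
Otherwise the mass would double $J$ times and exceed $1$. Let $g_{\mathcal C}$ be the bump of Lemma 1 with parameters $\rho_{\mathcal C},w,H$. It vanishes outside $3B_{\mathcal C}$.

Discard also the cells with $32m_{\mathcal C}H^{-\beta}>C_\beta/2$. Since $\sum m_{\mathcal C}\lesssim1$, there are $\lesssim t^{-\beta}\Lambda^{\alpha\beta}$ of them, which is at most $N/2$ for small $\varepsilon$. The remaining cells thus have $\sum\min\{m_{\mathcal C},u\}\ge\delta/4$. They split into boundedly many families with disjoint balls $3B_{\mathcal C}$. On one such family $\mathcal G$, we can choose $0\le v_{\mathcal C}\le\min\{m_{\mathcal C},u\}$ with $\sum v_{\mathcal C}\asymp\delta$.

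If $\alpha\beta\le1$, take $\mu'=\mu$. Otherwise let $S$ be the complement of the annuli $\{\rho_{\mathcal C}<|x-x_{\mathcal C}|\le\rho_{\mathcal C}+2w\}$ for $\mathcal C\in\mathcal G$, and take $\mu'=\mu(\cdot\mid S)$. Each annulus weighs no more than the ball it surrounds, so $\mu(S)\ge1/2$. On $S$, each $g_{\mathcal C}$ takes only the values $0$ and $H$.

In both cases, with respect to $\mu'$,
$$\operatorname{cost}(g_{\mathcal C})\le32m_{\mathcal C}H^{-\beta},\qquad\int g_{\mathcal C}\,d\mu'\ge Hm_{\mathcal C}.$$
Put $q_{\mathcal C}=cJ^{-\alpha\beta}v_{\mathcal C}/m_{\mathcal C}\le c$. Then $\sum q_{\mathcal C}\operatorname{cost}(g_{\mathcal C})\lesssim c\delta t^{-\beta}\le c$, so (3) holds with $\Gamma=C_\beta$ for small $c$. Proposition 2 and (7) give
$$R_n^{\rm act}(\mu')\gtrsim J^{-\alpha\beta}H\delta\,e^{-CnH^2/N}\gtrsim\varepsilon\Lambda^{-\alpha(\beta+1)}.\qquad∎$$

**Remark 1.** Proposition 2 also yields the bound of Kpotufe et al. for all $\alpha>0$ with $\alpha\beta<d$, and for $\alpha\beta=d$ when $C_\beta$ is large. Their marginal is uniform on small central subcubes of the cells of side $r\asymp n^{-1/(2\alpha+d)}$. Take smooth bumps that equal $H\asymp r^\alpha$ on one subcube and vanish outside its cell. Their cost is $r^dH^{-\beta}$. With $q_{\mathcal C}=cH^\beta$, inequality (7) gives risk $\gtrsim n^{-\kappa}$.

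#### 4.1.3 Supporting Lemma

Choosing a sphere with little mass nearby is a standard device in analysis with non-doubling measures; see Tolsa (2014).

**Lemma 1.** *There is $c_0=c_0(d,\alpha,\lambda)>0$ with the following property. For any $\mu$, any $x_0$, any $0<w\le\rho$ and any $0<H\le c_0w^\alpha$, there is a $(\lambda,\alpha)$-Hölder function $g$ on $\mathbb R^d$ with*
$$H\mathbf 1_{B(x_0,\rho)}\le g\le H\mathbf 1_{B(x_0,\rho+2w)}.$$
*If $\alpha\beta\le1$, it also satisfies $\operatorname{cost}(g)\le16H^{-\beta}\mu(B(x_0,\rho+2w))$.*

*Proof.* Fix a nondecreasing function $\psi$, smooth on $(0,\infty)$, with $\psi=0$ on $(-\infty,0]$, $\psi(z)=z^\alpha$ on $[0,\frac12]$, and $\psi=1$ on $[1,\infty)$. For $\sigma\in[\rho+w,\rho+2w]$, put
$$g(x)=H\,\psi\Big(\frac{\sigma-|x-x_0|}w\Big).$$
The two-sided bound is immediate. The function $\psi$ has bounded derivatives up to order $\ell$, and $\psi^{(\ell)}$ is Hölder with exponent $\alpha-\ell$. The function $g$ is constant on $B(x_0,w)$. Outside $B(x_0,w/2)$, the derivatives of $|x-x_0|/w$ of order $j\ge1$ are $O(w^{-j})$. So the Hölder constant of $g$ is at most $C(d,\alpha)Hw^{-\alpha}$, which determines $c_0$.

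Let $m$ be the law of $|X-x_0|$ restricted to $[0,\rho+2w]$, and let $M$ be its total mass. We may assume $M>0$. By the Hardy–Littlewood inequality, the set of $\sigma$ with
$$\sup_{s>0}\frac{m([\sigma-s,\sigma+s])}{2s}>\frac{4M}w$$
has length at most $3w/4$. Choose $\sigma\in[\rho+w,\rho+2w]$ outside this set.

On $[0,1]$ we have $\psi(z)\ge(z/2)^\alpha$. So for $\tau<H$, the condition $0<g(x)\le\tau$ implies $0<\sigma-|x-x_0|\le2w(\tau/H)^{1/\alpha}$. If $\alpha\beta\le1$, it follows that
$$\mu(0<g\le\tau)\le16M(\tau/H)^{1/\alpha}\le16M(\tau/H)^\beta.$$
For $\tau\ge H$, the left side is at most $M\le M(\tau/H)^\beta$. ∎

### 4.2 Proof of the Upper Bounds

**Upper bounds in Theorem 1.** We show that Algorithm 1 has expected excess risk at most $4L^2\Phi_n(\nu)$. With $\nu=\mu$ the algorithm is passive, so this proves both bounds.

Fix $x$. Call step $j$ *accurate* if $B(x,\varrho(t_j))$ contains a query and $\|\hat\eta^j-\eta(x)\|_\infty\le t_j/8$. The bias on this ball is at most $t_j/16$, and its number of queries $N_j$ is binomial. By Hoeffding's inequality, step $j$ is inaccurate with probability at most
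$$2L\,\mathbb E\,e^{-N_jt_j^2/128}\le2Le^{-u_j},\qquad u_j\doteq\frac{nt_j^2\,\nu(B(x,\varrho(t_j)))}{256}.$$

Suppose $\Delta_y(x)\in(t_k/2,t_k]$. If steps $0,\dots,k$ are accurate, then no Bayes label fails at any of them, while $y$ fails at step $k$. In that case $y$ is not predicted. Since $u_j\ge4^{k-j}u_k$ for $j\le k$,
$$\mathbb P(\hat h_n(x)=y)\le\min\Big\{1,\ 2L\sum_{i\ge0}e^{-4^iu_k}\Big\}\le4Le^{-u_k}.$$
Finally, $u_k\ge n\Delta_y(x)^2\nu(B_{\Delta_y}(x))/256$. Multiply by $\Delta_y(x)$, integrate, and sum over $y$. ∎

For general $\alpha$ we use plug-in rules. Say that $\hat\eta$ has *resolution $s$ at $x$* if
$$\mathbb P(\|\hat\eta(x)-\eta(x)\|_\infty\ge z)\lesssim e^{-cz/s}\qquad(0<z\le1).$$
The plug-in rule then has expected gap $\lesssim\sum_y\Delta_y(x)e^{-c\Delta_y(x)/(2s)}$ at $x$. By (1), a set $E$ on which the resolution is $s$ contributes to the expected excess risk at most
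$$C\min\{s^{\beta+1},\ s\,\mu(E)\}.\tag{8}$$

**Lemma 2.** *For any marginal and any cell $\mathcal C$ of side $r$, at most $Cr^{-2\alpha}$ predetermined queries give resolution $r^\alpha$ on $Z\doteq\overline{\mathcal C}\cap\operatorname{supp}\mu$.*

*Proof.* We use the classical choice of Fekete points. Assume $Z\ne\emptyset$. Let $P_1,\dots,P_m$ be a basis of the restrictions to $Z$ of the polynomials of degree at most $\ell$; here $m\lesssim1$. Choose $x_1,\dots,x_m\in Z$ maximizing $|\det(P_i(x_j))|$. By Cramer's rule there are functions $\varphi_j$ with $|\varphi_j|\le1$ on $Z$ such that every such polynomial satisfies $P=\sum_jP(x_j)\varphi_j$ on $Z$.

Query each $x_j$ exactly $\lceil r^{-2\alpha}\rceil$ times. Let $\bar\eta_j$ be the vector of label frequencies there, and put $\hat\eta=\sum_j\bar\eta_j\varphi_j$. Each $\eta_y$ is within $Cr^\alpha$ of a Taylor polynomial on $Z$, so the bias is $\lesssim r^\alpha$. Hoeffding's inequality at the $m$ nodes gives the claim. ∎

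**Upper bounds in Theorem 2.** Apply Lemma 2 to all cells of side $r\asymp n^{-1/(2\alpha+d)}$. By (8), $R_n^{\rm bat}(\mu)\lesssim n^{-\kappa}$ for every $\mu$.

For the passive bound, let $v=1$ and $p_*>0$. Then $\pi\doteq d\operatorname{Leb}/d\mu$ exists on the cube and is at most $1/p_*$. Take $r\asymp(np_*)^{-1/(2\alpha+d)}$. Let $k_{\mathcal C}$ be the kernel of the orthogonal projection of $L^2(\mathcal C,\operatorname{Leb})$ onto polynomials of degree at most $\ell$, extended by zero. By scaling, $|k_{\mathcal C}|\lesssim r^{-d}$. For $x\in\mathcal C$, put
$$\hat\eta_y(x)=\frac1n\sum_{i=1}^n\mathbf 1\{Y_i=y\}\,\pi(X_i)\,k_{\mathcal C}(x,X_i).$$
Its mean is the projection of $\eta_y$, which is within $Cr^\alpha$ of $\eta_y(x)$. Each summand has absolute value and second moment $\lesssim r^{-d}/p_*$. Bernstein's inequality gives resolution $r^\alpha$, and (8) gives risk $\lesssim(np_*)^{-\kappa}$. ∎

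**Upper bound in Theorem 3.** For every side $r$ allowed in the definition of $Q(\varepsilon)$, select the $N(r,\varepsilon r^{-\alpha})$ cells of largest $\mu$-mass. Apply Lemma 2 to each, with marginal $\mu'$. There are $\lesssim\Lambda$ levels, so this takes $\lesssim Q(\varepsilon)\Lambda$ queries. Classify $x$ using the smallest selected cell containing it. One exists, because the whole cube is selected.

The smallest allowed side $r_0$ has $r_0^{\alpha(\beta+1)}\lesssim\varepsilon$. By (8), the points classified at that level contribute $\lesssim\varepsilon$. The points classified at a side $r>r_0$ are not covered at side $r/2$, so their $\mu'$-mass is at most $2\varepsilon(r/2)^{-\alpha}$. By (8), they also contribute $\lesssim\varepsilon$. Summing over levels proves (a). ∎

**Proof of Proposition 1.** Let $f=\eta_1-\eta_2$. If $f\equiv0$, every classifier is optimal, so assume $f(x_0)\ne0$ for some $x_0$.

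We first show that ties have measure zero. (Proposition 3.4 of Audibert and Tsybakov, 2007, gives a related restriction on sign changes.) Let $Z$ be the closed set where $f$ and all its derivatives of order at most $\ell$ vanish. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this repeatedly shows that $\{f=0\}\setminus Z$ is null. By Taylor's formula, $|f(x)|\le C\operatorname{dist}(x,Z)^\alpha$.

Suppose $\operatorname{Leb}(Z)>0$. The rays from $x_0$ that meet $Z$ then form a set of directions of positive measure. On each such ray, take the segment of length $s<\operatorname{dist}(x_0,Z)/2$ just before its first point in $Z$. These segments lie in the cube, outside $Z$, and within distance $s$ of $Z$. In polar coordinates,
$$\operatorname{Leb}(0<|f|\le Cs^\alpha)\ge c_f\,s$$
for some $c_f>0$ and all small $s$. This contradicts the margin condition, since $\alpha\beta>1$. Hence $\operatorname{Leb}(|f|\le\tau)\le C_\beta\tau^\beta$, which is condition (i).

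We can now refine adaptively, as in Minsker (2012), and two rounds suffice. Put $\theta=\min\{\alpha,1\}$. A bounded $(2\lambda,\alpha)$-Hölder function on the cube has bounded derivatives of order at most $\ell$, so $f$ is $(\lambda',\theta)$-Hölder with $\lambda'\lesssim1$.

Spend half the budget evenly on the centers of the cells of side $\rho\asymp n^{-1/(2\alpha+d+3)}$. Except with probability at most $2\rho^{-d}e^{-cn\rho^{d+2}}$, which is smaller than every power of $n$ for large $n$, all the resulting estimates of $f$ are within $\rho$. Assume this event. Each cell whose estimate exceeds $(\lambda'+1)\rho^\theta$ in absolute value is then labeled correctly by its sign. On the other cells $|f|\le2(\lambda'+1)\rho^\theta$, so their total volume is $\lesssim\rho^{\theta\beta}$.

The remaining budget suffices to apply Lemma 2 to all their subcells of side $r\asymp(\rho^{\theta\beta}/n)^{1/(2\alpha+d)}$. (Outside the case under consideration, the learner simply stops when its budget runs out.) By (8), the risk is $\lesssim r^{\alpha(\beta+1)}\asymp n^{-\kappa}\rho^{\theta\beta\kappa}$. ∎

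## 5 CONCLUSION

When the margin condition allows ties, $\alpha\le1$ and $\alpha\beta\le1$, the minimax benefit of active learning comes from choosing a sampling distribution, and this holds under every marginal in the sense of Theorem 1. The no-gain phenomenon of Kpotufe, Yuan and Zhao is the case in which the marginal is already a good sampling distribution. Among positive densities, this happens exactly under strong density.

Several questions remain open. For $\alpha\beta>1$, our general lower bound conditions the marginal on a set of mass at least $1/2$, and we do not characterize the fixed marginals for which feedback helps. For $\alpha>1$ and singular marginals, our bounds differ by logarithmic factors. Finally, our procedures use the class parameters, and we have not tracked the dependence on the number of labels.
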